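\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Lp}{L^{p(\cdot)}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem*{cor*}{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Counting activation functions in variable Lebesgue spaces]{Counting the Activation Functions Needed by Shallow Networks in Variable Lebesgue Spaces on the Line}
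\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much shallow networks of one variable gain, in variable Lebesgue spaces, when the activation function is arbitrary and is chosen after the targets. If $\Lp(\R)$ contains the bounded functions, we give two entire functions that no single activation function can both approximate with error less than $1$. More generally, let $\Omega\subseteq\R$ have a bounded number of boundary points per unit interval, and let $L^\infty(\Omega)\subset\Lp(\Omega)$. Then $k$ activation functions can be found for any $m$ targets if $k>m\,d(\Omega)$, but not if $k<m\,d(\Omega)$, where $d(\Omega)$ is the upper Banach density of $\Omega$ for the affine group. Finally, on a half-line and for every exponent and activation function, the approximable functions with a logarithmic mean at infinity have codimension at most two among all approximable functions.
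\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A shallow neural network is a linear combination of affinely reparametrized copies of one function, its activation function. On compact sets the choice of this function matters little for density. By \cite{Cyb89}, \cite{HSW89} and \cite{LLPS93}, every continuous non-polynomial activation function approximates all continuous functions.

Unbounded domains have been studied more recently. Results for Lebesgue spaces appear in \cite{WQ19}, and \cite{SP25} shows that every nonzero activation function in $L^2(\R)$ is universal for $L^2(\R)$. Uniform approximation on the whole space is treated in \cite{vN24}. Variable Lebesgue spaces were brought into the subject by Capel and Oc\'ariz \cite{CO20}, and further density theorems for bounded exponents were obtained in \cite{INST25}.

Two results of \cite{CO20} limit what can be approximated when the exponent is unbounded. First, no continuous sigmoidal activation function is universal, the reason being that the space is not separable \cite[Corollary 5.5]{CO20}. Second, on a half-line, when the exponent is locally bounded and the space contains $L^\infty$, a bounded non-constant sigmoidal activation function approximates exactly the functions with a generalized limit at infinity \cite[Theorem 5.10]{CO20}.

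In these statements, as in the negative results of \cite{ALRV18}, the activation function is fixed first and a difficult target is found afterwards. Yet specially built activation functions can be very powerful. They reach any accuracy on compact sets with networks of fixed size \cite{MP99}, and two neurons are enough on a compact interval \cite{GI18}. It is also noted in \cite{vN24} that the standard examples of non-approximable functions cease to be examples when the activation function is tailored to them. Indeed, in one variable any single target can be used as the activation function. Separability gives no obstruction for finitely many targets either.

In this paper we consider the \textbf{problem of approximating finitely many given functions with freely chosen activation functions}. We show that an obstruction survives, and that it already appears for two targets on the line and for three on a half-line. For a large class of domains, and for spaces containing $L^\infty$, we determine up to one unit how many activation functions are needed for $m$ targets. We also find a form of the second result of \cite{CO20} that holds for every activation function. We know of no earlier result that excludes approximation by univariate networks of unrestricted width when the activation function may depend on the targets.

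The proofs rely on the amenability of the affine group, and they borrow two ideas. The dimension count in Proposition \ref{prop:relation} adapts Tamari's proof of the Ore condition for amenable group rings \cite{Tam54}, which is reproduced in Kielak's appendix to \cite{Bar19}. The matching in Proposition \ref{prop:matching} uses greedy and doubling arguments from the theory of dynamical comparison \cite{DZ19}, \cite{Nar21}; see \cite{KN21} for elementary amenable groups. A comparison theorem only asserts that some matching exists. Since the coefficient of a neuron cannot depend on the input, we need a matching that is greedy at every step, and we construct it directly.

Section \ref{sec:main} describes the results, and Section \ref{sec:prelim} fixes the definitions. Section \ref{sec:structure} contains the facts about shallow networks that do not involve the exponent. They are applied to variable Lebesgue spaces in Section \ref{sec:approx}.

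\section{Main results}\label{sec:main}

Let $\Omega\subseteq\R$ be measurable and let $p:\Omega\to[1,+\infty)$ be an exponent function. Given $\sigma=(\sigma_1,\dots,\sigma_k)$, we write $H_\sigma$ for the space of shallow networks, of any width, whose neurons may use any of the functions $\sigma_l:\R\to\R$. Nothing is assumed about these functions, not even measurability. We denote by $\kappa(m)$ the least $k\geq1$ with the following property:
\begin{center}
\fbox{For all $f_1,\dots,f_m\in\Lp(\Omega)$ there is $\sigma=(\sigma_1,\dots,\sigma_k)$ with $f_1,\dots,f_m\in\overline{H_\sigma}$.}
\end{center}
Clearly $\kappa(m)\le m$, and $\kappa(m)=1$ for all $m$ if some activation function is universal.

We call $\Omega$ \emph{tame} if the number of its boundary points in $[x,x+1]$ is bounded uniformly in $x$. Its \emph{affine density} is
\begin{equation}\label{eq:density}
d(\Omega):=\inf_F\,\sup_{x\in\R}\frac{\#\{T\in F:Tx\in\Omega\}}{\#F}\,,
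\end{equation}
where $F$ ranges over the nonempty finite sets of affine bijections of $\R$. The line has density $1$, a half-line has density $1/2$, and $\Z+[0,\theta]$ has density $\theta$ for $0<\theta<1$. The difficult targets are
\begin{equation}\label{eq:targets}
\varphi_i(x):=\cos\big(\exp(x^{2i+2}+x)\big)\,,\qquad i=1,2,\dots
\end{equation}
Our main result is proved as Theorem \ref{thm:main}.

\begin{theorem*}
Let $\Omega$ be tame and suppose that $L^\infty(\Omega)\subset\Lp(\Omega)$.
\begin{enumerate}
\item If $k<m\,d(\Omega)$, then $\max_{i\le m}\|\varphi_i-g_i\|_{p(\cdot)}\geq1$ for every $\sigma=(\sigma_1,\dots,\sigma_k)$ and all $g_1,\dots,g_m\in H_\sigma$.
\item If $k>m\,d(\Omega)$, then any $m$ functions of $\Lp(\Omega)$ are represented exactly with $k$ suitable activation functions.
\end{enumerate}
Hence $\lceil m\,d(\Omega)\rceil\le\kappa(m)\le\lfloor m\,d(\Omega)\rfloor+1$.
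\end{theorem*}

For instance, on $\R$ with $p(x)=1+|x|$, no activation function approximates both $\cos(e^{x^4+x})$ and $\cos(e^{x^6+x})$.

The theorem determines $\kappa(m)$ whenever $m\,d(\Omega)$ is not a positive integer. We leave the remaining case open for general tame sets. For the line and the half-line we settle it in Theorem \ref{thm:intervals}, which also covers monotone exponents of arbitrarily slow growth. The following consequence is Corollary \ref{cor:pairs}.

\begin{cor*}
Let $p:\R\to[1,+\infty)$ be a nondecreasing function of $|x|$. Every two functions of $\Lp(\R)$ can be approximated with a common activation function if, and only if, $p$ is bounded.
\end{cor*}

The last result, Theorem \ref{thm:log}, shows that the condition of having a limit at infinity cannot be removed by changing the activation function. It can only be weakened.

\begin{theorem*}
Let $\Omega=[1,+\infty)$, let $p$ be any exponent function and let $\sigma=(\sigma_1,\dots,\sigma_k)$ be arbitrary. The functions $f\in\overline{H_\sigma}$ for which
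\begin{equation}\label{eq:logmean}
\lim_{Y\to+\infty}\frac1{\log Y}\int_1^Y f(x)\,\frac{\mathrm{d}x}{x}
\end{equation}
exists form a subspace of codimension at most $2k$ in $\overline{H_\sigma}$.
\end{theorem*}

When $L^\infty(\Omega)\subset\Lp(\Omega)$, the number $2k$ is optimal, and the logarithmic mean cannot be replaced by the arithmetic mean. For these exponents the theorem also gives three very slowly oscillating functions with no common activation function (Example \ref{ex:slow}).

\section{Preliminaries}\label{sec:prelim}

\subsection{Neural networks}

Let $G$ be the group of maps $Tx=wx+b$ with \emph{slope} $w\neq0$, and let $N$ be its subgroup of translations. We identify a number $s\neq0$ with the map $x\mapsto sx$.

\begin{defi}
For arbitrary functions $\sigma_1,\dots,\sigma_k:\R\to\R$, the space $H_\sigma$ is the linear span of the constants and of the functions $\sigma_l\circ T$, with $1\le l\le k$ and $T\in G$.
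\end{defi}

The constants account for neurons of slope zero. Every element of $H_\sigma$ is defined at every point of $\R$.

\subsection{Variable Lebesgue spaces}

We refer to \cite{CF13} for these spaces. An \emph{exponent function} is a measurable $p:\Omega\to[1,+\infty)$, and $\Lp(\Omega)$ consists of the measurable functions for which
\[
\|f\|_{p(\cdot)}:=\inf\Big\{\lambda>0:\int_\Omega\big(|f(x)|/\lambda\big)^{p(x)}\dd x\le1\Big\}
\]
is finite. A function that is not measurable on $\Omega$ is given infinite norm. We write $\overline{H_\sigma}$ for the closure in $\Lp(\Omega)$ of the networks whose restriction to $\Omega$ belongs to this space.

Lebesgue measure is denoted by $|\cdot|$. Since $p\geq1$, every $\lambda>\|f\|_{p(\cdot)}$ satisfies
\begin{equation}\label{eq:cheb}
\big|\{|f|>\lambda\}\big|\le\frac1\lambda\int_{\{|f|>\lambda\}}|f|\dd x\le1\,.
\end{equation}
In particular, $\Lp(\Omega)\subset L^1(\Omega)+L^\infty(\Omega)$.

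\subsection{Affine density and invariant means}

The tame sets form a $G$-invariant algebra of sets. A \emph{tame function} is a finite linear combination of indicators of tame sets; we do not identify tame functions that agree almost everywhere. The variation of a tame function $h$ on intervals of a fixed length $L$ is bounded. Therefore
\begin{equation}\label{eq:riemann}
\frac1q\sum_{j=0}^{q-1}h(x+jL/q)\longrightarrow\frac1L\int_x^{x+L}h\qquad\text{as }q\to\infty,\text{ uniformly in }x\,.
\end{equation}
For a nonempty finite $F\subset G$ we put
\[
A_Fh(x):=\frac1{\#F}\sum_{T\in F}h(Tx)\,,
\]
so that $d(\Omega)=\inf_F\sup_xA_F\id_\Omega(x)$. This is the usual formula for an upper Banach density; see \cite{DZ19}, \cite{Nar21}.

Every subgroup $K$ of $G$ is solvable, hence amenable as a discrete group \cite[Chapter 4]{CC10}. Thus it has a \emph{F\o lner net}, that is, a net of nonempty finite sets $F_\alpha\subset K$ with $\#(TF_\alpha\triangle F_\alpha)/\#F_\alpha\to0$ for every $T\in K$. It follows that $\#(SF_\alpha)/\#F_\alpha\to1$ for each nonempty finite $S\subset K$, and hence that $\#F_\alpha\to\infty$ when $K$ is infinite.

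\begin{defi}
A \emph{mean} is a positive linear functional $M$ on the tame functions with $M(1)=1$. We write $\M(K)$ for the set of means such that $M(h\circ T)=M(h)$ for all tame $h$ and all $T\in K$.
\end{defi}

The set of means is compact for pointwise convergence. The next facts are standard.

\begin{lemma}\label{lem:means}
Let $h$ be a tame function and $K$ a subgroup of $G$.
\begin{enumerate}
\item[(a)] $\max_{M\in\M(K)}M(h)=\inf_{F\subset K}\sup_xA_Fh(x)$.
\item[(b)] If $M(h)<c$ for all $M\in\M(N)$, then $\int_Ih<c|I|$ for all sufficiently long bounded intervals $I$.
\item[(c)] If $X$ is tame and $|X|<\infty$, then $M(\id_X)=0$ for all $M\in\M(N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $M(h)=M(A_Fh)\le\sup A_Fh$ for $M\in\M(K)$ and $F\subset K$. Conversely, take a F\o lner net of $K$ and points $x_\alpha$ at which $A_{F_\alpha}h$ is maximal. A cluster point of the means $\psi\mapsto A_{F_\alpha}\psi(x_\alpha)$ is $K$-invariant, and its value at $h$ is at least the infimum.

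(b) Otherwise there are intervals with lengths tending to infinity on which $h$ has average at least $c$. A cluster point of the corresponding averaging functionals is an $M\in\M(N)$ with $M(h)\geq c$.

(c) Invariance and \eqref{eq:riemann} give $M(\id_X)\le|X|/L$ for every $L>0$.
\end{proof}

\begin{ex}
Let $0<\theta<1$.
\begin{itemize}
\item $d([1,+\infty))=1/2$. The set $F=\{x\mapsto\pm x\}$ gives the upper bound. For the lower bound, at least half of the slopes in any $F$ have the same sign.
\item $d(\Z+[0,\theta])=\theta$. For the upper bound, use the translations by $j/q$, $0\le j<q$, with $q$ large. For the lower bound, each $\id_\Omega\circ T$ is periodic with average $\theta$.
\end{itemize}
\end{ex}

\section{Linear relations and exact representation}\label{sec:structure}

Throughout this section, $\Omega$ is tame and $m,k\geq1$. We show that any $m$ networks satisfy a linear relation on $\Omega$ when $k<m\,d(\Omega)$, whereas their values on $\Omega$ can be prescribed freely when $k>m\,d(\Omega)$.

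\subsection{Below the threshold}

\begin{prop}\label{prop:relation}
Let $k<m\,d(\Omega)$, let $\sigma=(\sigma_1,\dots,\sigma_k)$ be arbitrary, and let $g=(g_1,\dots,g_m)$ have components in $H_\sigma$. There are a finite set $F\subset G$ and vectors $a_R\in\R^m$, $R\in F$, not all zero, such that
\begin{equation}\label{eq:relation}
\sum_{R\in F}a_R\cdot g(Rx)=0\qquad\text{for all }x\in\R\,,
\end{equation}
and such that the tame set $X:=\{x>0:Rx\in\Omega\text{ for all }R\in F\}$ has infinite measure.
\end{prop}
\begin{proof}
Choose a nonempty finite $S\subset G$ such that each $g_i$ is a linear combination of $1$ and the functions $\sigma_l\circ T$ with $T\in S$. A F\o lner net of $G$ provides a finite set $F_0$ with
\[
k\,\#(SF_0)+1<m\,d(\Omega)\,\#F_0\,.
\]
By Lemma \ref{lem:means}(a), there is $M\in\M(G)$ with $M(\id_\Omega)=d(\Omega)$. For $F\subseteq F_0$, let $X_F$ be the set of points $x$ for which $\{R\in F_0:Rx\in\Omega\}=F$. These tame sets partition $\R$, and
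\[
\sum_{F\subseteq F_0}\#F\cdot M(\id_{X_F})=\sum_{R\in F_0}M(\id_\Omega\circ R)=d(\Omega)\,\#F_0\,.
\]
Hence some $F$ satisfies both $\#F\geq d(\Omega)\#F_0$ and $M(\id_{X_F})>0$. By Lemma \ref{lem:means}(c), $|X_F|=\infty$.

The $m\,\#F$ functions $g_i\circ R$, $R\in F$, lie in the span of $1$ and the functions $\sigma_l\circ T$ with $T\in SF_0$. This span has dimension less than $m\,\#F$, which gives \eqref{eq:relation}. If $X_F\cap(0,+\infty)$ has finite measure, we replace each $R\in F$ by $x\mapsto R(-x)$.
\end{proof}

The functions \eqref{eq:targets} are far from satisfying any such relation, because their affine images take every pattern of signs.

\begin{lemma}\label{lem:signs}
Let $F\subset G$ be finite, let $0<\theta<1$, and let $\varepsilon_{iR}\in\{-1,1\}$ for $1\le i\le m$ and $R\in F$. Put
\[
Z:=\{x\in\R:\varepsilon_{iR}\,\varphi_i(Rx)>\theta\text{ for all }i\le m,\ R\in F\}\,.
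\]
There is $c>0$ such that $|Z\cap I|\geq c|I|-e^{-y}$ for all sufficiently large $y$ and all bounded intervals $I\subset[y,+\infty)$.
\end{lemma}
\begin{proof}
Let $P_i(x)=x^{2i+2}+x$. The polynomials $P_i\circ R$ attached to two different pairs $(i,R)$ differ by a non-constant polynomial. For different values of $i$ this follows from the degrees. For equal values, suppose that $P_i(wx+b)-P_i(x)$ is constant. The coefficients of $x^{2i+2}$, $x^{2i+1}$ and $x$ give, in turn, $w=\pm1$, $b=0$ and $w=1$.

Let $\Phi=\sum n_{iR}\exp(P_i\circ R)$ with integers $n_{iR}$, not all zero. Among the polynomials that occur, one exceeds all the others by at least a positive multiple of $x$ as $x\to+\infty$. Call it $Q$, and let $n\neq0$ be its coefficient. Then $\Phi'\sim nQ'e^Q$ and $\Phi''\sim n(Q')^2e^Q$. Since $Q$ has degree at least $4$ and positive leading coefficient, $\Phi'$ is eventually monotone, with $|\Phi'(x)|\geq e^{2x}$. An integration by parts gives
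\begin{equation}\label{eq:vdc}
\Big|\int_Ie^{\ii\Phi(x)}\dd x\Big|\le3e^{-2y}
\end{equation}
for all large $y$ and all bounded intervals $I\subset[y,+\infty)$.

The conditions $\varepsilon_{iR}\cos t_{iR}>\theta$ define a nonempty open subset of the torus $(\R/2\pi\Z)^{m\#F}$. Its indicator is bounded below by a real trigonometric polynomial with constant term $c>0$. Substitute $t_{iR}=\exp(P_i(Rx))$, integrate over $I$, and apply \eqref{eq:vdc} to the finitely many non-constant terms. This gives $|Z\cap I|\geq c|I|-O(e^{-2y})$.
\end{proof}

\subsection{Above the threshold}

We first match the values that have to be produced with the values of the activation functions that are available.

A \emph{state} consists of two tuples of tame sets, $U=(U_1,\dots,U_m)$ and $V=(V_1,\dots,V_k)$. In the \emph{initial state}, $U_i=\Omega$ and $V_l=\R$ for all $i$ and $l$. For $T\in G$, the \emph{move} $(i,l,T)$ takes
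\[
C=U_i\cap T^{-1}V_l
\]
and removes $C$ from $U_i$ and $TC$ from $V_l$. We attach to each state the tame functions
\[
u=\sum_i\id_{U_i}\le m\,,\qquad v=\sum_l\id_{V_l}\le k\,.
\]
A move subtracts $h=\id_C$ from $u$ and $h\circ T^{-1}$ from $v$. To \emph{run} a finite set $F\subset G$ is to perform all moves $(i,l,T)$ with $T\in F$, in any order. Since the sets only shrink, from then on
\begin{equation}\label{eq:run}
u(x)\,v(Tx)=0\qquad\text{for all }x\in\R,\ T\in F\,.
\end{equation}

\begin{lemma}\label{lem:thin}
Let $K$ be a subgroup of $G$, let $S\subset G$ be finite and nonempty, and let $\eta>0$. Fix a state, and suppose that every state reachable from it by finitely many moves with $T\in SK$, including the state itself, satisfies $M(A_Sv)>\eta$ for all $M\in\M(K)$. Then, for every $\varepsilon>0$, one of these states satisfies $M(u)<\varepsilon$ for all $M\in\M(K)$.
\end{lemma}
\begin{proof}
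We construct successive states, with functions $u_n,v_n$, starting from the given one for $n=0$. Lemma \ref{lem:means}(a), applied to $-A_Sv_n$, gives a finite $F\subset K$ with $A_F(A_Sv_n)\geq\eta$ everywhere. We run $SF$ to obtain the next state. By \eqref{eq:run}, $A_F(A_Sv_{n+1})$ vanishes wherever $u_{n+1}>0$. Hence
\[
\eta\,u_{n+1}\le m\,A_F\big(A_S(v_n-v_{n+1})\big)
\]
everywhere, and so $\eta M(u_{n+1})\le m\,M(A_Sv_n)-m\,M(A_Sv_{n+1})$ for all $M\in\M(K)$. We sum these inequalities and use that $u_n$ decreases. The result is $M(u_n)\le mk/(\eta n)$.
\end{proof}

\begin{prop}\label{prop:matching}
If $k>m\,d(\Omega)$, then finitely many moves lead from the initial state to a state with $u=0$.
\end{prop}
\begin{proof}
By \eqref{eq:density}, there are a finite $F_0\subset G$ and $\eta>0$ with $k-m\sup A_{F_0}\id_\Omega>4\eta$. Let $W$ be the multiplicative group generated by the slopes of the maps in $F_0$, and let $K=WN$ be the group of all maps with slope in $W$. For some $r\geq0$, the group $W$ is isomorphic to $\Z^r$ or to $\Z^r\times\{\pm1\}$. Let $S_n\subset W$ correspond to $\{-n,\dots,n\}^r$, multiplied by $\{\pm1\}$ in the second case. These sets form a F\o lner sequence of $W$, and
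\[
S_n^{-1}S_n=S_{2n}\,,\qquad\#S_{2n}\le2^r\,\#S_n\,.
\]

\emph{Step 1: making $u$ small for $K$-invariant means.} Let $M\in\M(K)$. Initially $M(v)-M(u)>4\eta$, and moves with $T\in K$ preserve this difference. Lemma \ref{lem:thin}, with $S$ consisting of the identity, leads to a state with
\begin{equation}\label{eq:step1}
M(u_1)<2^{-r}\eta\,,\qquad M(v_1)>4\eta\qquad\text{for all }M\in\M(K)\,.
\end{equation}

\emph{Step 2: making $u$ small for translation invariant means.} If $M_j\in\M(N)$ and $n_j\to\infty$, the means $M_j\circ A_{S_{n_j}}$ are translation invariant, and their cluster points are also $W$-invariant. So \eqref{eq:step1} and compactness give an $n$ such that, with $S:=S_n$,
\[
M(A_{S_{2n}}u_1)<2^{-r}\eta\,,\qquad M(A_Sv_1)>4\eta\qquad\text{for all }M\in\M(N)\,.
\]
Consider a move with $Tx=s'(x+t)$ and $s'\in S$, and let $h$ be the function that it subtracts from $u$. It lowers $v(sx)$ by $h((s/s')x-t)$. For $M\in\M(N)$, it therefore lowers $M(A_Sv)$ by
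\[
\frac1{\#S}\sum_{s\in S}M\big(h\circ(s/s')\big)\le2^rM(A_{S_{2n}}h)\,.
\]
Along any sequence of moves, the functions $h$ add up to at most $u_1$. Hence all states reachable by moves with $T\in SN$ satisfy $M(A_Sv)>3\eta$. Put
\[
\Lambda:=\sum_{s,s'\in S}\big(1+|s'/s|\big)\geq2\,,\qquad\varepsilon:=\eta/\Lambda\,.
\]
Lemma \ref{lem:thin}, applied to the subgroup $N$, leads to a state with $M(u_2)<\varepsilon$ and $M(A_Sv_2)>3\eta$ for all $M\in\M(N)$.

\emph{Step 3: removing the rest of $u$.} By Lemma \ref{lem:means}(b), there is $L>0$ such that
\begin{equation}\label{eq:step3}
\int_Iu_2\le\varepsilon|I|\,,\qquad\int_IA_Sv_2\geq3\eta|I|
\end{equation}
for all bounded intervals with $|I|\geq L$. Thus each $x\in\R$ has an $s_x\in S$ with $\int_x^{x+L}v_2(s_xy)\dd y\geq3\eta L$.

From now on we only use maps $y\mapsto s'(y+t)$ with $s'\in S$ and $0\le t\le L$. For $s\in S$, such a move lowers $\int_x^{x+L}v(sy)\dd y$ by at most $|s'/s|\int_Jh$, where
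\[
J=(s/s')\,[x,x+L]-[0,L]\,.
\]
This interval does not depend on $t$ and has length $(1+|s/s'|)L$. By \eqref{eq:step3}, all moves of slope $s'$ together lower the integral by at most $\varepsilon(1+|s'/s|)L$. The total over all slopes is at most $\eta L$. Consequently, in all later states,
\begin{equation}\label{eq:reserve}
\frac1L\int_x^{x+L}v(s_xy)\dd y\geq2\eta\,,\qquad\frac1L\int_{x-L}^{x+L}u\le2\varepsilon\le\eta\qquad\text{for all }x\in\R\,.
\end{equation}

We now treat the elements $s\in S$ one after another. When the turn of $s$ comes, the current functions $u,v$ are tame. By \eqref{eq:riemann} and \eqref{eq:reserve}, there is $q$ such that
\begin{equation}\label{eq:count}
\sum_{j=0}^{q-1}v\big(s(x+jL/q)\big)>\sum_{j=-q}^{q-1}u(x+jL/q)\qquad\text{whenever }s_x=s\,.
\end{equation}
Run the maps $T_jy=s(y+jL/q)$, $0\le j<q$, and let $x$ be a point with $s_x=s$. If $u(x)$ were still positive, then by \eqref{eq:run} all of $v$ would have been removed at the $q$ points $T_jx$. But a unit removed from $v$ at $T_jx$, by a move with the map $T_{j'}$, is paired with a unit removed from $u$ at $x+(j-j')L/q$. By \eqref{eq:count} there are not enough such units. So $u(x)=0$. After all $s\in S$ have been treated, $u$ vanishes everywhere.
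\end{proof}

We next turn the matching into networks. A \emph{network operator} is a map $D$ from $k$-tuples to $m$-tuples of functions of the form
\[
(D\sigma)_i=\sum_{l,T}\alpha_{ilT}\,\sigma_l\circ T\,,
\]
with finitely many nonzero coefficients $\alpha_{ilT}\in\R$.

\begin{prop}\label{prop:onto}
If $k>m\,d(\Omega)$, there is a network operator $D$ such that $\sigma\mapsto(D\sigma)|_\Omega$ maps $L^a(\R)^k$ onto $L^a(\Omega)^m$, both for $a=1$ and for $a=\infty$.
\end{prop}
\begin{proof}
For a state $(U,V)$, write $L^a(U)=\bigoplus_iL^a(U_i)$ and $L^a(V)=\bigoplus_lL^a(V_l)$. Extending by zero and then restricting, we may regard any network operator as a bounded map $L^a(V)\to L^a(U)$. Call the state \emph{solvable} if some network operator makes this map surjective for both values of $a$. A state with $u=0$ is solvable. By Proposition \ref{prop:matching} and backward induction, it suffices to prove that $(U,V)$ is solvable whenever a move $(i,l,T)$ takes it to a solvable state $(U',V')$.

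Let $D$ work for $(U',V')$, and let $C=U_i\cap T^{-1}V_l$. Then
\[
L^a(V)=L^a(TC)\oplus L^a(V')\,,\qquad L^a(U)=L^a(C)\oplus L^a(U')\,.
\]
Let $D_{00},D_{01},D_{10},D_{11}$ be the blocks of $D$ in this decomposition, so that $D_{11}$ is surjective. Let $E$ be the network operator whose $i$-th component is $\sigma_l\circ T$ and whose other components vanish. Because $C$ is the whole of $U_i\cap T^{-1}V_l$, the only block of $E$ that can be nonzero is the isomorphism $E_{00}:L^a(TC)\to L^a(C)$. As $\lambda\to+\infty$,
\[
(D+\lambda E)\begin{pmatrix}\lambda^{-1}&0\\0&1\end{pmatrix}
=\begin{pmatrix}E_{00}+\lambda^{-1}D_{00}&D_{01}\\\lambda^{-1}D_{10}&D_{11}\end{pmatrix}
\longrightarrow\begin{pmatrix}E_{00}&D_{01}\\0&D_{11}\end{pmatrix}
\]
in operator norm. The limit is surjective, and the surjective operators between two Banach spaces form an open set. Hence $D+\lambda E$ is surjective for both values of $a$ once $\lambda$ is large.
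\end{proof}

\section{Approximation with arbitrary activation functions}\label{sec:approx}

We distinguish three cases, in which the assumptions on the domain and on the exponent differ.

\subsection{Case I: Tame domain, space containing the bounded functions}

\begin{theorem}\label{thm:main}
Let $\Omega\subseteq\R$ be tame and let $p$ be an exponent function with $L^\infty(\Omega)\subset\Lp(\Omega)$.
\begin{enumerate}
\item If $k<m\,d(\Omega)$, then for every $\sigma=(\sigma_1,\dots,\sigma_k)$ and all $g_1,\dots,g_m\in H_\sigma$,
\[
\max_{1\le i\le m}\|\varphi_i-g_i\|_{p(\cdot)}\geq1\,.
\]
\item If $k>m\,d(\Omega)$, then for all $f_1,\dots,f_m\in\Lp(\Omega)$ there are $\sigma_1,\dots,\sigma_k\in L^1(\R)+L^\infty(\R)$ and $g_1,\dots,g_m\in H_\sigma$ with $f_i=g_i$ almost everywhere on $\Omega$. The weights and biases depend only on $\Omega$, $m$ and $k$. If the $f_i$ are bounded, the $\sigma_l$ can be taken bounded.
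\end{enumerate}
In particular, $\lceil m\,d(\Omega)\rceil\le\kappa(m)\le\lfloor m\,d(\Omega)\rfloor+1$.
\end{theorem}
\begin{proof}
(1) Suppose that $\|\varphi_i-g_i\|_{p(\cdot)}<\theta<1$ for all $i$. By \eqref{eq:cheb}, the set
\[
B=\{x\in\Omega:|\varphi_i(x)-g_i(x)|>\theta\text{ for some }i\}
\]
has finite measure. Take $F$, $a_R$ and $X$ from Proposition \ref{prop:relation}. Choose signs with $\varepsilon_{iR}\,a_{R,i}=|a_{R,i}|$, and let $Z$ be as in Lemma \ref{lem:signs}. Each set $X\cap[n,n+1]$ is a union of boundedly many disjoint intervals, so
\[
|Z\cap X\cap[n,n+1]|\geq c\,|X\cap[n,n+1]|-O(e^{-n})\qquad\text{as }n\to+\infty\,.
\]
Thus $|Z\cap X|=\infty$, and there is $x\in Z\cap X$ with $Rx\notin B$ for all $R\in F$. At this point $\varepsilon_{iR}\,g_i(Rx)>0$ for all $i$ and $R$. The left-hand side of \eqref{eq:relation} is then positive, which is a contradiction.

(2) By \eqref{eq:cheb}, each $f_i$ is the sum of an integrable function and a bounded function. Apply Proposition \ref{prop:onto} to the two parts and add the solutions.
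\end{proof}

\begin{remark}
The constant $1$ cannot be increased uniformly in $p$. For $p(x)=n(1+|x|)$, the zero network has error at most $\|\id_\Omega\|_{p(\cdot)}\le1+o(1)$ as $n\to\infty$.

Part (2) does not use the assumption on $p$. It shows that $\kappa(m)=1$ for all $m$ when $d(\Omega)=0$, even if the space is not separable. So the obstruction in part (1) is not a consequence of non-separability.
\end{remark}

\subsection{Case II: Line or half-line, monotone exponent}

For slowly growing exponents, such as the example $1+\log(1+\log x)$ of \cite{CO20}, the space does not contain the constants. We then damp the functions $\varphi_i$ and restrict them to ranges on which the exponent is almost constant.

\begin{theorem}\label{thm:intervals}
Let $\Omega=\R$ or $\Omega=[1,+\infty)$. Suppose that $L^\infty(\Omega)\subset\Lp(\Omega)$, or that $p$ is an unbounded nondecreasing function of $|x|$. Then $\kappa(m)=m$ on $\R$, and $\kappa(m)=\lceil m/2\rceil$ on $[1,+\infty)$.
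\end{theorem}
\begin{proof}
For the upper bounds, take $\sigma_l=f_l$ on the line. On the half-line, define $\sigma_l(x)=f_{2l-1}(x)$ and $\sigma_l(-x)=f_{2l}(x)$ for $x\geq1$, with $f_{m+1}=0$. It remains to prove $\kappa(m)\geq m\,d(\Omega)$. By Theorem \ref{thm:main}, we only need to consider monotone exponents.

The function $\psi(t)=1/p(e^t)$, $t\geq0$, is nonincreasing with values in $(0,1]$. For each integer $j\geq1$,
\[
\int_j^\infty\big(\psi(t-j)-\psi(t+j)\big)\dd t\le2j\,,\qquad\text{so}\qquad\liminf_{t\to+\infty}t\big(\psi(t-j)-\psi(t+j)\big)=0\,.
\]
We can therefore choose numbers $Y_j\geq e^j$ successively so that the sets
\[
E_j=\{x\in\Omega:e^{-j}Y_j\le|x|\le e^jY_j\}
\]
are disjoint and the numbers $p_j^\pm=p(e^{\pm j}Y_j)$ satisfy
\[
p_j^-\geq j^2\,,\qquad\Big(\frac1{p_j^-}-\frac1{p_j^+}\Big)\log|E_j|\le\frac1j\,.
\]
Here we used $1\le|E_j|\le2e^jY_j$. With $\lambda_j=|E_j|^{-1/p_j^-}$, we get
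\begin{equation}\label{eq:amplitude}
e^{-1/j}|E_j|^{-1/p(x)}\le\lambda_j\le|E_j|^{-1/p(x)}\qquad\text{for }x\in E_j\,.
\end{equation}
Define $f_i=\varphi_i\sum_j\lambda_j\id_{E_j}$. By \eqref{eq:amplitude}, $\int_\Omega(|f_i|/2)^{p(x)}\dd x\le\sum_j2^{-j^2}\le1$, so $f_i\in\Lp(\Omega)$.

Let $k<m\,d(\Omega)$, and suppose that networks $g_i\in H_\sigma$ satisfy $\|f_i-g_i\|_{p(\cdot)}<\theta^3$ for all $i\le m$ and some $\theta<1$. Put $B_{ij}=\{x\in E_j:|f_i-g_i|>\theta\lambda_j\}$. Once $e^{-1/j}\geq\theta$, \eqref{eq:amplitude} gives
\[
1\geq\int_{B_{ij}}\big(\lambda_j/\theta^2\big)^{p(x)}\dd x\geq\theta^{-j^2}\,\frac{|B_{ij}|}{|E_j|}\,.
\]
Hence $|B_{ij}|\le2e^j\theta^{j^2}Y_j=o(Y_j)$.

Take $F$ and $a_R$ from Proposition \ref{prop:relation}, and define the signs and the set $Z$ as in the proof of Theorem \ref{thm:main}. On the half-line all slopes in $F$ are positive, because $X$ is unbounded above. So in both cases, for large $j$, every $R\in F$ maps $[Y_j,2Y_j]$ into $E_j$. Lemma \ref{lem:signs} gives $|Z\cap[Y_j,2Y_j]|\geq cY_j/2$ for large $j$. Thus some $x\in Z\cap[Y_j,2Y_j]$ has $Rx\in E_j\setminus B_{ij}$ for all $i$ and $R$. Again $\varepsilon_{iR}\,g_i(Rx)>0$ for all $i$ and $R$, which contradicts \eqref{eq:relation}.
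\end{proof}

\begin{cor}\label{cor:pairs}
Let $p:\R\to[1,+\infty)$ be a nondecreasing function of $|x|$. Then $\kappa(2)=1$ for $\Lp(\R)$ if, and only if, $p$ is bounded.
\end{cor}
\begin{proof}
If $p$ is unbounded, then $\kappa(2)=2$ by Theorem \ref{thm:intervals}. If $p$ is bounded, the compactly supported continuous functions are dense \cite[Corollary 2.73]{CF13}. So are the piecewise linear ones among them, and these are ReLU networks.
\end{proof}

\subsection{Case III: Half-line, arbitrary exponent}

Here we extract asymptotic information from \eqref{eq:relation}. Averaging the relation directly may give nothing, because the vectors $a_R$ can add up to zero. The next lemma removes this cancellation. For a vector measure $\nu$ and a vector function $\gamma$, we write $\nu*\gamma=\sum_j\nu_j*\gamma_j$.

\begin{lemma}\label{lem:division}
Let $\nu\neq0$ be a finite, compactly supported $\R^n$-valued measure on $\R$, and let $\gamma:\R\to\R^n$ have components in $L^1+L^\infty$. There are an integer $r\geq0$, a nonzero $c\in\R^n$ and $\Gamma\in L^1+L^\infty$ such that $\Gamma^{(r)}=\nu*\gamma$ in the sense of distributions and $\Gamma-c\cdot\gamma$ has a bounded primitive.
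\end{lemma}
\begin{proof}
A compactly supported measure of total mass zero is the derivative of its distribution function, which is bounded and compactly supported. Passing to that function lowers the order of the first nonzero moment by one. Since $\nu$ has a nonzero moment, we obtain $\nu=\mu^{(r)}$ for a finite, compactly supported measure $\mu$ with $c:=\mu(\R)\neq0$. For the same reason, $\mu-c\,\delta_0=\rho'$ with $\rho$ bounded and compactly supported. Take $\Gamma=\mu*\gamma$. Then $\Gamma-c\cdot\gamma=(\rho*\gamma)'$, and $\rho*\gamma$ is bounded.
\end{proof}

\begin{theorem}\label{thm:log}
Let $\Omega=[1,+\infty)$, let $p$ be any exponent function and let $\sigma=(\sigma_1,\dots,\sigma_k)$ be arbitrary. Let $\mathcal L$ be the space of $f\in\Lp(\Omega)$ for which the limit \eqref{eq:logmean} exists. Then $\overline{H_\sigma}\cap\mathcal L$ has codimension at most $2k$ in $\overline{H_\sigma}$.
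\end{theorem}
\begin{proof}
Put $m=2k+1$. We first show that, if $g=(g_1,\dots,g_m)$ consists of networks belonging to $\Lp(\Omega)$, then $c\cdot g\in\mathcal L$ for some unit vector $c\in\R^m$. Since $k<m/2$, Proposition \ref{prop:relation} applies, and all slopes in $F$ are positive. We redefine $g$ to be zero outside $\Omega$. Its components then lie in $L^1+L^\infty$, and \eqref{eq:relation} remains true for large $x$.

\emph{Step 1: removing the biases.} Let $\gamma$ have the components $g_i(wx)$, where $i\le m$ and $w$ ranges over the slopes in $F$. Since $g_i(wx+b)=g_i(w(x+b/w))$, relation \eqref{eq:relation} says that $\nu*\gamma=0$ for large $x$, where $\nu$ is a nonzero measure with finite support. The function $\Gamma$ of Lemma \ref{lem:division} is therefore a polynomial for large $x$. As it belongs to $L^1+L^\infty$, this polynomial is a constant $\beta$. Hence there are vectors $c_w\in\R^m$, not all zero, such that
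\[
\Phi(x):=\sum_wc_w\cdot g(wx)-\beta
\]
has a bounded primitive on $[1,+\infty)$. Integrating by parts, we find a constant $\beta_1$ with
\begin{equation}\label{eq:parts}
\int_1^Y\Phi(x)\,\frac{\mathrm{d}x}{x}=\beta_1+O(1/Y)\,.
\end{equation}

\emph{Step 2: removing the slopes.} Now let $\gamma(t)=g(e^t)$. Its components belong to $L^1+L^\infty$, because $g$ vanishes for $x<1$. Let $\nu=\sum_wc_w\,\delta_{-\log w}$, so that $\nu\neq0$ and $\nu*\gamma(t)=\beta+\Phi(e^t)$. Take $r$, $c$ and $\Gamma$ from Lemma \ref{lem:division}, and put $\Theta(t)=\int_0^t\Gamma$. Then $\Theta^{(r+1)}=\nu*\gamma$, and \eqref{eq:parts} gives
\[
\Theta^{(r)}(t)=\beta t+\beta_2+O(e^{-t})\qquad\text{as }t\to+\infty
\]
for some constant $\beta_2$. After $r$ integrations, $\Theta$ is a polynomial plus $O(e^{-t})$. Since $\Gamma\in L^1+L^\infty$, we have $\Theta(t)=O(t)$. So the polynomial has degree at most one, and $\Theta(t)/t$ converges. Finally,
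\[
\int_1^{e^t}c\cdot g(x)\,\frac{\mathrm{d}x}{x}=\int_0^tc\cdot\gamma=\Theta(t)+O(1)\,.
\]
Thus $c\cdot g\in\mathcal L$, and we may normalize $c$.

\emph{Step 3: passing to the closure.} By \eqref{eq:cheb}, the average in \eqref{eq:logmean} has absolute value at most $2\|f\|_{p(\cdot)}$ for $Y\geq e$. Therefore $\mathcal L$ is closed. Let $f=(f_1,\dots,f_m)$ have components in $\overline{H_\sigma}$, and choose tuples of networks $g_n\to f$. There are unit vectors $c_n$ with $c_n\cdot g_n\in\mathcal L$, and any cluster point $c$ of them is a unit vector with $c\cdot f\in\mathcal L$. Hence any $2k+1$ elements of $\overline{H_\sigma}$ are linearly dependent modulo $\mathcal L$.
\end{proof}

In the two final examples, $\Omega=[1,+\infty)$ and $L^\infty(\Omega)\subset\Lp(\Omega)$, as happens for $p(x)=x$.

\begin{ex}\label{ex:slow}
Let $\ell(x)=\log(1+\log x)$. For each integer $j\geq1$,
\[
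\frac1{\log Y}\int_1^Ye^{\ii j\ell(x)}\,\frac{\mathrm{d}x}{x}=\frac{e^{\ii j\ell(Y)}}{1+\ii j}+o(1)\,.
\]
So no nontrivial linear combination of the functions $\cos(j\ell)$ lies in $\mathcal L$. By Theorem \ref{thm:log}, no activation function approximates all three of
\[
\cos\ell\,,\qquad\cos2\ell\,,\qquad\cos3\ell\,,
\]
although they are bounded and smooth and all their derivatives tend to zero at infinity. On the other hand, any $2k$ of the functions $\cos(j\ell)$ can be represented with $k$ activation functions, as in Theorem \ref{thm:intervals}. Hence the codimension $2k$ is attained.
\end{ex}

\begin{ex}
Let $\sigma(x)=\sum_{j\geq1}2^{-j}\cos(j\log x)$ for $x>0$, and $\sigma(x)=0$ otherwise. For each $j\geq1$, the networks
\[
\frac{2^{j+1}}n\sum_{q=0}^{n-1}\cos(2\pi jq/n)\,\sigma\big(e^{2\pi q/n}x\big)
\]
are Riemann sums that converge uniformly on $\Omega$ to $\cos(j\log x)$. All these functions therefore belong to $\overline{H_\sigma}$. Since
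\[
\frac1Y\int_1^Yx^{\ii j}\dd x=\frac{Y^{\ii j}}{1+\ii j}+o(1)\,,
\]
no nontrivial linear combination of them has an arithmetic mean at infinity. With arithmetic means in place of \eqref{eq:logmean}, the codimension in Theorem \ref{thm:log} can thus be infinite, already for $k=1$.
\end{ex}

\end{document}
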